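# The Approximability of Equilibria in Competitive Influence Maximization with Partial Incentives

Claude

*Autonomous unpublished manuscript*

We study influence maximization with partial incentives when several marketers compete in one social network. We ask how close to a Nash equilibrium an efficient algorithm can get, and show that the answer is governed by the largest share $s$ of the total budget held by one marketer. If $s\le 1/2$, the approximation threshold is exactly

$$\alpha(s)=(1-s)\,\frac{1-e^{-1/s}}{1-e^{1-1/s}}.$$

A convex program finds discounts under which every marketer earns at least $\alpha(s)-\varepsilon$ times the value of its best response. Achieving $\alpha(s)+\varepsilon$ in polynomial time is impossible unless $\mathrm{NP}=\mathrm{RP}$, even with mixed or correlated strategies. The threshold exceeds the single-marketer barrier $1-1/e$ and tends to $1$ as $s\to0$. It also applies to mixed equilibria of the discrete game with free products. For $s>1/2$, we determine the threshold to within $0.052$. Finally, we show that deterministic campaigns of free products cannot guarantee a ratio above $1/2$.

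## 1 Introduction

A firm that promotes a product through influencers rarely has the network to itself. Its rivals approach the same people, and a customer won by one cascade is lost to the others. A campaign can therefore only be judged against the rival campaigns, and the natural counterpart of an optimal solution is an equilibrium.

The problem of a single marketer is well understood. Greedy seeding gives a $(1-1/e)$-approximation [Kempe et al. 2003], and doing better is NP-hard [Feige 1998]. Umrawal et al. [2026] studied *fractional influence maximization* (FIM), in which a discount $d$ is accepted with probability $d$, and obtained the same ratio. They also showed that, at an integer budget, some optimal solution uses only free products. Discounts thus give such a monopolist no advantage. They left partial incentives with competing marketers as an open direction.

We show that competition changes both conclusions. Discounts make it possible to have nearly stable deterministic campaigns, which free products cannot provide. Moreover, the barrier $1-1/e$ is replaced by a higher one that depends on the concentration of the market. Although a best response to arbitrary rivals is as hard to approximate as influence maximization, an algorithm that chooses all campaigns together can arrange that no response gains much.

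### 1.1 Our Contributions

Call a profile a *$\gamma$-equilibrium* if every marketer earns at least $\gamma$ times what any deviation would earn it. Let $s$ be the largest budget share, and put

$$\alpha_*(s)=\alpha(s)\ \text{ for } s\le\tfrac12,\qquad \alpha_*(s)=1-1/e\ \text{ for } s>\tfrac12 .$$

1. We prove that every instance has an $\alpha_*(s)$-equilibrium in deterministic discounts. All marketers divide their budgets over the users in the same proportions (Sections 4.1 and 4.3).
2. We compute an $(\alpha_*(s)-\varepsilon)$-equilibrium in polynomial time, for any number of marketers. With integer budgets, we also obtain a mixed equilibrium of the same quality that uses only free products (Section 4.2).
3. For every fixed vector of budget shares, we prove that $\alpha(s)+\varepsilon$ is unattainable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Section 4.4).
4. For equal budgets, we show that deterministic discounts cannot guarantee more than $\alpha(s)$ even with unlimited computation. Deterministic free products cannot guarantee more than $1/2$ (Section 4.5).

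The bounds match whenever no marketer holds more than half of the total budget. This includes every game with two or more equal budgets.

| Largest share $s$ | $1/2$ | $1/3$ | $1/4$ | $1/5$ | $1/10$ |
|---|---|---|---|---|---|
| Threshold $\alpha(s)$ | 0.684 | 0.733 | 0.775 | 0.809 | 0.900 |

For $1/2<s<1$ our bounds do not match. The threshold there lies between $1-1/e\approx0.632$ and $\alpha(s)<0.684$.

### 1.2 Literature Review

*1.2.1 Partial Incentives.* Continuous versions of influence maximization were studied by Kempe et al. [2003], Demaine et al. [2014], Yang et al. [2016], and Umrawal et al. [2026], all for one marketer. We use three standard tools from single-agent optimization: reverse sampling [Borgs et al. 2014], the relaxation $\min\{1,\cdot\}$ of coverage [Ageev and Sviridenko 2004], and the concavity of coverage under Poisson sampling [Dughmi et al. 2011].

*1.2.2 Competitive Influence Maximization.* Bharathi et al. [2007] introduced the cascade model that we use. They gave a $(1-1/e)$-approximate best response and bounded the price of anarchy. Goyal and Kearns [2012], whose rule for contested seeds we adopt, studied the efficiency and inequality of equilibria. Tsai et al. [2012] computed strategies for a two-player blocking game by double-oracle methods. Etesami and Başar [2016] showed that deciding whether a pure equilibrium exists is NP-hard in a deterministic diffusion game. These works do not determine how well equilibria can be approximated.

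*1.2.3 Ranking and Location Games.* The closest techniques come from these areas. Stable lotteries [Cheng et al. 2020] are obtained by a minimax argument in which one imitates the challenger. Charikar et al. [2025] and Cai and Zheng [2026] studied versions with independent draws from one distribution. The latter relate them to symmetric equilibria and give a convex–concave formulation against opponents who also draw independently. For complete rankings and equal budgets, those results and a union bound give a ratio of about $1-s$. Anantharam and Baccelli [2020] showed that equilibria are proportional in location games where all players, including deviators, must use Poisson processes.

We borrow the imitation argument and the proportional form. Our contribution is the sharp ratio against arbitrary deviations by marketers with unequal budgets, together with matching hardness. The reduction builds on Feige [1998], and its use of tuples is related to fortification [Moshkovitz 2014].

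### 1.3 Organization

Section 2 gives the background, and Section 3 defines the game. Section 4 contains the results and their proofs. Section 5 concludes.

## 2 Background

### 2.1 Competitive Cascades

Let $G=(V,E)$ be a directed graph on $n$ users. In the model of Bharathi et al. [2007], each edge is live with a given probability and has an exponential delay of mean one, all independently. At time $0$, each seed holds one product. Every other user adopts the first product to reach it along live edges, keeps it, and passes it on. A user therefore adopts the product of the nearest seed.

Choose a user uniformly at random, and sample the live edges and delays. Let $L=(v_1,\dots,v_\ell)$ list the nodes that can reach this user, by increasing distance. Then $v_1$ is the user itself, and *the user adopts the product of the first seed on $L$*. Our positive results use only this description and the ability to sample $L$.

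### 2.2 Elementary Facts

Let $g(z)=\int_0^1e^{-zu}\,du=(1-e^{-z})/z$. By Hölder's inequality, $g$ is log-convex on $\mathbb R$. Its reciprocal $\psi(z)=z/2+(z/2)\coth(z/2)$ is increasing and convex. With $\mu=1/s$,

$$\alpha(s)=g(\mu)/g(\mu-1).$$

Hence $\alpha$ is decreasing in $s$, and $\alpha(1)=1-1/e$.

We also use *Chebyshev's integral inequality*: for oppositely ordered functions, the mean of the product is at most the product of the means.

## 3 Problem Formulation

### 3.1 Competition under Partial Incentives

There are $m$ marketers with rational budgets $k_i>0$. Write $K=\sum_ik_i$, $s_i=k_i/K$, and $s=\max_is_i$.

A *campaign* of marketer $i$ is a finite multiset of offers $(v,d)$, with $v\in V$ and $d\in[0,1]$, whose discounts $d$ sum to at most $k_i$. Multiplicities are written in binary. Each offer is accepted independently with probability $d$. A user who accepts at least one offer becomes a seed and takes the product of a uniformly random accepted offer.

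For $m=1$, merging the offers to a user never hurts, so this is FIM. When every offer has $d=1$, it is the seeding rule of Goyal and Kearns [2012]. Remark 1 treats the variant in which each marketer may make only one offer to each user.

### 3.2 Problem Statement

Given a profile of possibly randomized campaigns, let $U_i$ be the expected fraction of users who adopt product $i$. Let $B_i$ be the supremum of this payoff over all campaigns of marketer $i$, with the other strategies fixed.

**Problem 1 (Competitive FIM).** *Given the network and the budgets, find a $\gamma$-equilibrium, that is, a profile with $U_i\ge\gamma B_i$ for all $i$.*

The following description of the payoffs is used throughout. Given $L$, assign every accepted offer at $v_j$ an independent uniform *position* in $(j-1,j)$. The offer with the smallest position wins the user.

## 4 Main Results

We first reduce Problem 1 to a convex feasibility problem and show that it has a solution. We then give the algorithm, prove the inequality behind it, and show that the ratio cannot be improved.

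### 4.1 Proportional Equilibria

Let $\Delta_k=\{\mathbf x\in\mathbb R_+^V:\langle\mathbf 1,\mathbf x\rangle=k\}$. A vector $\mathbf x\in\Delta_K$ defines two *proportional profiles*.

- **With discounts.** Choose an integer $N\ge K$ such that every $s_iN$ is an integer. A *bundle* consists of one offer $(v,x_v/N)$ for each user $v$. Marketer $i$ sends $s_iN$ bundles. These campaigns are deterministic.
- **With free products**, if the budgets are integers. Let $N=K$. A bundle is one free product, sent to a user drawn from the distribution $\mathbf x/K$. Marketer $i$ sends $s_iN=k_i$ independent bundles.

Given $L$, let $X:[0,\ell]\to\mathbb R_+$ be the continuous function with $X(0)=0$ and slope $x_{v_j}$ on $(j-1,j)$. Define $Y$ from a vector $\mathbf y$ in the same way. Put

$$W(\mathbf x)=\mathbb E_L\big[1-e^{-X(\ell)}\big],\qquad D_i(\mathbf y,\mathbf x)=\mathbb E_L\int_0^\ell e^{-(1-s_i)X}\,d\min\{1,Y\}.$$

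Then $W$ is concave, and $D_i$ is convex in $\mathbf x$. Integration by parts writes the integral as

$$e^{-(1-s_i)X(\ell)}\min\{1,Y(\ell)\}+\int_0^\ell\min\{1,Y\}\;d\big(-e^{-(1-s_i)X}\big).\tag{1}$$

This is an average of values of $\min\{1,Y\}$, so $D_i$ is concave and non-decreasing in $\mathbf y$.

**Lemma 1.** *In either proportional profile, $U_i\ge s_iW(\mathbf x)$ and $B_i\le\max_{\mathbf y\in\Delta_{k_i}}D_i(\mathbf y,\mathbf x)$.*

*Proof.* Fix $L$. A bundle has no accepted offer in $[0,z]$ with probability at most $e^{-X(z)/N}$. Hence some bundle wins with probability at least $1-e^{-X(\ell)}$. All $N$ bundles are equally likely to win, which gives the first claim.

Now let marketer $i$ deviate, spending $y_v$ on user $v$. Let $F(z)$ be the probability that it has an accepted offer in $[0,z]$. The union bound gives $F\le\min\{1,Y\}$. Its rivals have no accepted offer in $[0,z]$ with probability at most $e^{-(1-s_i)X(z)}$. It therefore wins with probability at most $\int e^{-(1-s_i)X}dF$. Integrating by parts bounds this by (1). □

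**Theorem 1.** *There is an $\mathbf x\in\Delta_K$ such that*

$$\Phi(\mathbf x):=\max_i\max_{\mathbf y\in\Delta_{k_i}}\frac{\alpha_*(s)}{s_i}D_i(\mathbf y,\mathbf x)-W(\mathbf x)\le0.$$

*Its proportional profiles are $\alpha_*(s)$-equilibria.*

The proof answers any weighted family of deviations by a mixture of those same deviations. The next lemma supplies the mixing weights. We defer its proof to Section 4.3.

**Lemma 2.** *For every probability vector $\beta$ on the marketers, there is a probability vector $\theta$ with the same support and the following property. If $T\ge0$ and $I_1,\dots,I_m\subseteq[0,T]$ are disjoint finite unions of intervals with $|I_i|\le\theta_i/s_i$, then*

$$\alpha_*(s)\sum_{i:\beta_i>0}\frac{\beta_i}{\theta_i}\int_{I_i}e^{-(1-s_i)A}\,dA\le1-e^{-T}.\tag{2}$$

*Proof of Theorem 1.* Replace the maximum over $i$ by a maximum over probability vectors $\beta$. Apply the minimax theorem for continuous convex–concave functions on compact convex sets [Sion 1958], first to $\beta$ and then to the deviations. It now suffices, given $\beta$ and $\mathbf y_i\in\Delta_{k_i}$, to find $\mathbf x\in\Delta_K$ with

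$$\alpha_*(s)\sum_i\frac{\beta_i}{s_i}D_i(\mathbf y_i,\mathbf x)\le W(\mathbf x).\tag{3}$$

Take $\theta$ from Lemma 2, and let $\mathbf x=\sum_i\theta_i\mathbf y_i/s_i\in\Delta_K$.

Fix $L$ and put $T=X(\ell)$. The measures $(\theta_i/s_i)\,d\min\{1,Y_i\}$ sum to at most $dX$. After the substitution $A=X(z)$, they have piecewise constant densities $f_i\ge0$ on $[0,T]$, with $\sum_if_i\le1$ and $\int f_i\le\theta_i/s_i$. The contribution of $L$ to the left side of (3) is

$$\alpha_*(s)\sum_{i:\beta_i>0}\frac{\beta_i}{\theta_i}\int_0^Tf_i(A)\,e^{-(1-s_i)A}\,dA .$$

Cut $[0,T]$ into short intervals on which the $f_i$ are constant, and give $I_i$ a fraction $f_i$ of each. As the mesh tends to zero, (2) bounds the contribution by $1-e^{-T}$. Averaging over $L$ proves (3). The last assertion follows from Lemma 1. □

### 4.2 Algorithm for Solving Competitive FIM

Let $s_{\min}=\min_is_i$ and $\eta=\varepsilon s_{\min}(1-e^{-K})/(5n)$.

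**Algorithm 1** Proportional-Equilibrium

1. Sample $R=\Theta\big(\eta^{-2}(n\log(2+nK/\eta)+\log(m/\delta))\big)$ independent lists.
2. Form $\widehat\Phi$ by replacing the expectations in $\Phi$ with sample means.
3. Find $\mathbf x\in\Delta_K$ that minimizes $\widehat\Phi$ to within $\eta$.
4. Return a proportional profile of $\mathbf x$.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 returns an $(\alpha_*(s)-\varepsilon)$-equilibrium. Its running time is polynomial in the input length, $K$, $1/\min_ik_i$, $1/\varepsilon$, and $\log(1/\delta)$.*

*Proof.* **Computational complexity.** The contributions of one list to $W$ and $D_i$ have closed forms, lie in $[0,1]$, and are $1$-Lipschitz in each argument for the $L_1$ norm. A Lipschitz convex function on a simplex that can be evaluated to any accuracy in polynomial time can also be minimized to any accuracy in polynomial time [Grötschel et al. 1988]. Applying this to the concave maximizations over $\mathbf y$ evaluates $\widehat\Phi$. Applying it again to the convex function $\widehat\Phi$ performs step 3.

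**Approximation guarantee.** By Hoeffding's inequality and a union bound over a grid, with probability at least $1-\delta$ the sample means are uniformly within $\eta$ of $W$ and of every $D_i$. Then $|\widehat\Phi-\Phi|\le2\eta/s_{\min}$, and Theorem 1 gives $\Phi(\mathbf x)\le5\eta/s_{\min}$. Each user heads $L$ with probability $1/n$, so

$$W(\mathbf x)\ge\frac1n\sum_v(1-e^{-x_v})\ge\frac{1-e^{-K}}n .$$

Thus $\Phi(\mathbf x)\le\varepsilon W(\mathbf x)$, and Lemma 1 gives $\alpha_*(s)B_i\le(1+\varepsilon)U_i$. □

**Remark 1.** With equal budgets $k\le n$, both theorems remain true if each marketer may make only one offer to each user. Restrict $\mathbf y$ to $[0,1]^V$ and $\mathbf x$ to $[0,m]^V$. The response in the proof of Theorem 1 respects these bounds, and we may take $N=m$. Every marketer then uses the FIM discount vector $\mathbf d=\mathbf x/m$.

For integer $k$, each marketer may instead draw $k$ distinct seeds by dependent rounding, which misses any set $S$ with probability at most $\prod_{v\in S}(1-d_v)$ [Srinivasan 2001]. This implies the bound on bundles used in Lemma 1.

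### 4.3 Proof of Lemma 2

With equal budgets one can take $\theta=\beta$. Unequal budgets are harder, because a small marketer faces more competition but may occupy a longer set $I_i$. We balance these two effects through the weights.

*4.3.1 The Weights for $s\le1/2$.* The notation introduced here is local to Section 4.3. Write $\alpha=\alpha(s)$, $\mu=1/s\ge2$, $\nu=\mu-1$, $t=1/\nu\in(0,1]$, and $w_T=1-e^{-T}$. For $\lambda\in[0,1]$, define

$$\rho(\lambda)=\frac{e^\mu-1}{e^\mu-e^\lambda},\qquad Q=\rho(1),\qquad h=Q-1,\qquad r(\lambda)=\frac{\rho(\lambda)-1}{h}.$$

The function $r$ increases from $0$ to $1$. Define also

$$P=\frac{e-1}{1-e^{-\nu}},\qquad b=(e-1)t,\qquad c=P-b,\qquad \Gamma=\frac{eQ}{e-1}.$$

Direct substitution gives

$$\alpha=\frac{Q}{1+t},\quad h=e^{-\mu}P,\quad \rho e^{\lambda}=1+Pr,\quad eQ=1+P,\quad e^{-\mu}b=\frac{w_\mu sh}{\alpha}.\tag{4}$$

**Lemma 3.** *For $\mu\ge2$ and $\lambda\in[0,1]$, the following hold.*

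(a) $c\ge1$, $\;c+0.25t\ge1.087$, $\;sP\le b$, *and* $\;1/\alpha\ge1+0.46t\ge Q$.

(b) $\lambda(1-r)\ge\Gamma r(1-\lambda)$. *In particular,* $\lambda\ge r$.

(c) $P(1-r)-b(1-\lambda r)\ge(1-\lambda)(c-0.56\,tr)\ge0$.

(d) $\rho e^{-(1-s\lambda)A}\le Qe^{-(1-s)A}-h(1-r)$ *for* $0\le A\le\mu$.

(e) $\alpha Q\int_0^Te^{-(1-s)A}dA\le(1+shT)\,w_T$ *for* $0\le T\le\mu$.

*Proof.* (a) We have $c=(e-1)\frac{d}{d\nu}\ln g(-\nu)$. This increases with $\nu$ and equals $1$ at $\nu=1$. The second claim follows when $t\ge0.36$. For smaller $t$, use $c\ge(e-1)(1-t)$. The third claim is equivalent to $e^{1-\mu}\le1/\mu$. Finally, $h=(t/e)\,g(-1)/g(-\nu)\le t/e$, so

$$\frac1\alpha-1=\frac{t-h}{1+h}\ge\frac{e-1}{e+1}\,t\ge0.46t\ge h.$$

(b) The endpoints are trivial. Otherwise $r/(1-r)=(e^\lambda-1)/(Q(e-e^\lambda))$, and the claim becomes $g(-1)g(1-\lambda)\ge g(-\lambda)g(0)$. This follows from log-convexity. Since $\Gamma\ge1$, we get $\lambda\ge r$.

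(c) The left side equals $c(1-r)-br(1-\lambda)$. By (b), $1-r\ge(1-\lambda)(1+(\Gamma-1)r)$. Since $c\ge1$, we have $\Gamma=(1+P)/(e-1)\ge(2+b)/(e-1)$. Therefore

$$c(\Gamma-1)-b\ge\frac2{e-1}-1-(e-2)t\ge-0.56t,$$

which proves the claim.

(d) The two sides agree at $A=0$ and, by (4), at $A=\mu$. As functions of $e^{-(1-s)A}$, the left side is convex and the right side is affine.

(e) Put $\tau=sT\in(0,1]$ and $\varphi(\tau)=(e^\tau-1)/(e^{\mu\tau}-1)$. The claim is $Q^2(1-\varphi(\tau))\le1+h\tau$. Since $\varphi(1)=h/Q$, it is equivalent to

$$\varphi(\tau)/\varphi(1)\ge1+(1-\tau)/Q.$$

Convexity of $\psi$ and $\mu\ge2$ give

$$-(\ln\varphi)'(\tau)=\frac{\psi(\mu\tau)-\psi(\tau)}\tau\ge\nu\,\frac{\psi(2\tau)-\psi(\tau)}\tau=\frac{\nu e^\tau}{1+e^\tau}.$$

Integrate, bound the convex function $1/(1+e^\tau)$ below by its tangent at $1$, and apply Bernoulli's inequality:

$$\frac{\varphi(\tau)}{\varphi(1)}\ge\Big(\frac{1+e}{1+e^\tau}\Big)^{\nu}\ge1+\frac{\nu e}{1+e}(1-\tau).$$

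This suffices, because $\nu Q=w_\mu\psi(\nu)\ge w_2\psi(1)=(1+e)/e$. □

*4.3.2 Proof of Lemma 2 for $s\le1/2$.* Let $\lambda_i=s_i/s$. Choose $\theta_i$ proportional to $\beta_i/\rho(\lambda_i)$, and put $Z=\sum_i\theta_i\rho(\lambda_i)$. Then $\beta_i/\theta_i=\rho(\lambda_i)/Z$.

Let $\lambda(A)=\lambda_i$ on $I_i$, and let $\lambda(A)=0$ elsewhere. We regard $\rho$ and $r$ as functions of $A$ through $\lambda$. The bounds on $|I_i|$ give

$$\int_0^T\lambda\le\mu,\qquad sh\int_0^T\lambda r\le Z-1.\tag{5}$$

With $\zeta=Z/\alpha$, it suffices to prove

$$J:=\int_0^T\rho\,e^{-(1-s\lambda)A}\,dA\le\zeta w_T .$$

**Case $T\le\mu$.** By Lemma 3(c) and (4), $h(1-r)\ge(w_T/\alpha)\,sh(1-\lambda r)$. Parts (d) and (e), followed by (5), now give

$$J\le\frac{w_T}\alpha\Big(1+shT-sh\int_0^T(1-\lambda r)\Big)\le\zeta w_T .$$

**Case $T>\mu$.** Define

$$\bar r=\frac1\mu\int_0^\mu r,\qquad \xi=c-0.56\,t\bar r,\qquad \eta=0.06t .$$

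Note that $\xi\ge0.44>\eta$. By (5), $\lambda\ge r$, and Jensen's inequality, $Z\ge1+h\bar r^2$. Using Lemma 3(a) and $Q/\alpha=1+t$, we obtain

$$u:=\zeta-1\ge t(0.46+0.54\bar r^2),\qquad \zeta\ge Q.\tag{6}$$

Fix $A\ge\mu$, and put $p=1+Pr$ and $C=br+\xi$. We claim that

$$p-\zeta\le\lambda(C-\eta),\qquad sp\le C+\eta.\tag{7}$$

The second inequality follows from $sP\le b$ and $s\le1/2\le\xi+\eta$. The first is trivial if $p\le\zeta$. Otherwise $r>0$ and $0<p-\zeta=Pr-u\le r(P-u)$. Lemma 3(b) gives $1/\lambda\le1+(1-r)/(\Gamma r)$, so

$$\frac{p-\zeta}\lambda-br\le cr+(1-r)\frac{P-u}\Gamma-u.$$

By (4), (6), and Lemma 3(a),

$$\frac{P-u}\Gamma=(e-1)\Big(1-\frac\zeta{eQ}\Big)\le\frac{(e-1)^2}e<1.087\le c+0.25t.$$

Consequently,

$$\frac{p-\zeta}\lambda-br\le c-t(0.21+0.54\bar r^2)\le\xi-\eta .$$

The last step uses $0.54\bar r^2-0.56\bar r+0.15\ge0$, which holds because the discriminant is negative. This proves (7).

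Let $v=e^{(\mu-A)/2}\in(0,1]$. By (4), the integrand of $J$ equals $e^{-\mu}p\,v^{2-2s\lambda}$. Since $2s\lambda\le1$, convexity in the exponent gives $v^{2-2s\lambda}\le v^2+2s\lambda v(1-v)$. Hence, by (7),

$$\begin{aligned}p\,v^{2-2s\lambda}-\zeta v^2&\le\lambda\big[(C-\eta)v^2+2(C+\eta)v(1-v)\big]\\&=\lambda\big[C-(C-\eta)(1-v)^2-\eta(1-2v)^2\big]\le\lambda C.\end{aligned}$$

The part of $J$ over $[\mu,T]$ is therefore at most

$$\zeta(w_T-w_\mu)+e^{-\mu}\int_\mu^T\lambda(br+\xi).$$

By Lemma 3(d), Lemma 3(e), and (4), the part over $[0,\mu]$ is at most

$$\frac{w_\mu}\alpha+e^{-\mu}\int_0^\mu\big(b-P(1-r)\big).$$

Moreover, (4) and (5) give

$$\int_\mu^T\lambda\le\int_0^\mu(1-\lambda),\qquad e^{-\mu}b\int_0^T\lambda r\le\zeta w_\mu-\frac{w_\mu}\alpha .$$

Adding the two parts and applying Lemma 3(c),

$$\begin{aligned}e^{\mu}(J-\zeta w_T)&\le\int_0^\mu\big[b(1-\lambda r)-P(1-r)+\xi(1-\lambda)\big]\\&\le0.56\,t\int_0^\mu(1-\lambda)(r-\bar r).\end{aligned}$$

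Since $r$ increases with $\lambda$, the last integral is non-positive by Chebyshev's integral inequality. □

*4.3.3 Proof of Lemma 2 for $s>1/2$.* Discard the marketers with $\beta_i=0$, and order the rest so that $s_1\ge s_2\ge\cdots$. Define $\tau_0=0$ and

$$1-e^{-\tau_i}=(1-1/e)(\beta_1+\dots+\beta_i),\qquad\theta_i=\tau_i-\tau_{i-1}.$$

Then $\sum_i\theta_i=1$. With $\ell_i=|I_i|$, we have

$$(1-1/e)\frac{\beta_i}{\theta_i}=\int_0^1e^{-\tau_{i-1}-\omega\theta_i}\,d\omega\le\int_0^1\exp\Big(-\sum_{j<i}s_j\ell_j-\omega s_i\ell_i\Big)\,d\omega .$$

Put $z=\sum_{j<i}\ell_j+\omega\ell_i$ and $\Lambda(\sigma)=\sum_{j:s_j>\sigma}\ell_j$. Then

$$\sum_{j<i}s_j\ell_j+\omega s_i\ell_i+(1-s_i)A=\int_0^{s_i}z\,d\sigma+\int_{s_i}^1(\Lambda(\sigma)+A)\,d\sigma .$$

By Jensen's inequality, the exponential of minus this quantity is at most

$$\int_0^{s_i}e^{-z}\,d\sigma+\int_{s_i}^1e^{-\Lambda(\sigma)-A}\,d\sigma .$$

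Fix $\sigma$, integrate over $\omega$ and $A\in I_i$, and sum over $i$. The marketers with $s_i>\sigma$ contribute $\int_0^\Lambda e^{-z}dz=1-e^{-\Lambda}$. The others occupy a set of length at most $T-\Lambda$, so they contribute at most $e^{-\Lambda}(1-e^{-(T-\Lambda)})$. The total is at most $1-e^{-T}$. □

### 4.4 Hardness of Approximation

**Theorem 3.** *Fix rational budget shares with maximum $s$, and fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds an $(\alpha(s)+\varepsilon)$-equilibrium, with probability at least $1/2$, on all instances with these shares.*

*This holds for integer budgets written in unary, even if the output may be any efficiently samplable joint distribution of campaigns. It also holds if only the largest marketer may deviate, and only by sending free products to distinct users.*

Exact mixed equilibria of the free-product game exist by Nash's theorem, so the obstacle is computational.

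We reduce from *label cover*. An instance is a biregular bipartite graph with sides $\mathcal A,\mathcal B$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(a,b)$ if $\pi_e$ sends the label of $a$ to that of $b$. For every $\delta>0$ there is a $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\delta$ of the edges [Arora et al. 1998; Feige 1998; Raz 1998].

*Proof.* Let marketer $1$ have share $s$, and put $\mu=1/s$. We choose large constants in the order $H$, $M$, $\ell$, $1/\delta$. Taking disjoint copies, we may assume that $|\mathcal A|$ is large and divisible by any required constant. We then choose two polynomially bounded replication numbers, first $C$ and then $R$. Below, $o(1)$ denotes an error that these choices make arbitrarily small, uniformly over instances and campaigns.

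**The network.** A *probe at $b\in\mathcal B$* consists of an edge $e=(a,b)$, an index $j\in[\ell]$, and a tuple $\mathbf a\in\mathcal A^\ell$ with $a_j=a$. The probe *projects* a label $\boldsymbol\sigma\in\Sigma^\ell$ to $\pi_e(\sigma_j)$. A uniform probe at a uniform $b$ has a uniform tuple.

Create a *source* $(\mathbf a,\boldsymbol\sigma,c)$ for every tuple, label, and copy index $c\in[C]$. Create $R$ *targets* for every choice of a vertex $b$, a sequence of $H$ probes at $b$, and a map $\phi:\Sigma\to[H]$. Join a source to a target if, for some $i$, the $i$th probe has tuple $\mathbf a$ and projects $\boldsymbol\sigma$ into $\phi^{-1}(i)$. All edges are live.

Set $k_1=|\mathcal A|^\ell$, and choose the other budgets according to the shares. The instance has polynomial size.

An *outcome* is the collection of accepted offers. Their number has variance at most its mean, for any fixed campaigns. Hence, with probability $1-o(1)$, marketer $1$ has at most $(1+o(1))k_1$ accepted offers, and its rivals together have at most $(\mu-1+o(1))k_1$. Call such outcomes *typical*. For large $R$, sources and directly seeded targets contribute $o(1)$ to their payoffs, and we ignore them.

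**Collisions.** Given an outcome, call a tuple *heavy* if its sources hold more than $M$ accepted offers, and delete those offers. Each tuple then has at most $M$ seeded labels. Two probes *collide* if the projections of their seeded labels intersect. Let $\kappa$ be the probability that two independent probes at a uniform $b$ collide. It is computable in polynomial time.

Label each tuple with a random seeded label. Independently, label each $b$ by projecting a random seeded label of a random probe at $b$. Use arbitrary labels where none is seeded. A fresh probe agrees with the label of its $b$ with probability at least $\kappa/M^2$. Its index $j$ and its other coordinates are independent of its edge. Fixing them yields a labeling of the original instance that satisfies a fraction $\kappa/M^2$ of the edges. Thus, *on a no-instance, every outcome has $\kappa\le M^2\delta$.*

**A deviation.** Now suppose that the instance is satisfiable. Let marketer $1$ deviate as follows: it picks a uniform copy index and seeds, for every tuple, the source carrying the satisfying labels. This costs $k_1$. All probes at $b$ project these labels to the label of $b$, so every target is adjacent to exactly one of these seeds. In a typical outcome, the chosen copy contains no rival seed with probability $1-o(1)$.

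Fix a typical outcome with $\kappa\le M^2\delta$. Let $U$ be the payoff of marketer $1$ given this outcome. Let $U'$ be its payoff when its own offers are replaced by the deviation. We show that

$$U\le\alpha(s)U'+o(1),\qquad U'\ge s-o(1).\tag{8}$$

**Reduction to independent probes.** A random target has a heavy tuple among its probes with probability at most $H(\mu+1)/M$. Deleting the heavy offers therefore changes $U$ and $U'$ by $o(1)$.

Except with probability $H^2(\kappa+1/|\mathcal A|)$, the probes of a target have distinct tuples and do not collide. In that event, the seeds of different probes depend on disjoint values of $\phi$ and on different edges. At a cost of $o(1)$, we may thus give each probe its own independent $\phi$ and delays. Given $b$, the probes are now independent and identically distributed. Each source of a probe is adjacent to the target with probability $1/H$.

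For any $f:\mathcal A^\ell\to[0,M]$, the functions $\mathbb E[f\mid a_j]-\mathbb Ef$ are projections of $f-\mathbb Ef$ onto mutually orthogonal subspaces. The inequalities of Jensen and Bessel give

$$\mathbb E_b\big(\mathbb E[f(\mathbf a)\mid b]-\mathbb Ef\big)^2\le\operatorname{Var}(f)/\ell\le M^2/\ell .$$

Apply this to the numbers of accepted offers at a tuple. For all but a fraction $o(1)$ of the vertices $b$, a probe holds on average at most $1+o(1)$ offers of marketer $1$ and at most $\mu-1+o(1)$ rival offers. Fix such a $b$.

**Comparing the payoffs.** Only the order of the delays matters, so take them uniform on $[0,1]$. Call a seeded source *exclusive* if it holds no rival offer. For one probe, define:

- $F(u)$, the probability that a seed reaches the target by time $u$;
- $F_2(u)$, the same probability for non-exclusive seeds;
- $q(u)/H$, the density of the event that the first arrival is at time $u$ and is exclusive;
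- $\chi$, the expected number of offers of marketer $1$ at non-exclusive seeds.

Put $\Psi=HF_2$. After rescaling $q$, $\chi$, and $\Psi$ by factors $1-o(1)$, which changes the integrals below by $o(1)$, we have

$$q(u)+\chi\le1,\qquad\Psi(0)=0,\qquad0\le\Psi'\le\mu-1.$$

If the probe has $j$ exclusive and $j'$ other adjacent seeds, then

$$(1-(1-u)^j)(1-u)^{j'}\ge u\,j(1-u)^{j+j'-1}.$$

Averaging gives $HF(u)\ge\Psi(u)+uq(u)$. A non-exclusive seed with $j$ offers of marketer $1$ takes product $1$ with probability at most $j/2$. Since $HF$ is bounded, the payoffs conditional on $b$ satisfy

$$U\le\int_0^1\Big(q+\frac\chi2\Big)(1-F)^{H-1}du+o(1)\le\int_0^1\Big(q+\frac\chi2\Big)e^{-uq}e^{-\Psi}du+o(1),$$

$$U'=\int_0^1(1-F_2)^Hdu=\int_0^1e^{-\Psi}du+o(1).$$

The function $(q+\chi/2)e^{-uq}$ increases in $q$ on $[0,1-\chi]$. It is therefore at most $(1-\chi/2)e^{-(1-\chi)u}$, which is non-increasing in $u$. On the other hand, $e^{(\mu-1)u-\Psi(u)}$ is non-decreasing. Chebyshev's integral inequality, with weight $e^{-(\mu-1)u}$, yields

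$$U\le\Big(1-\frac\chi2\Big)\frac{g(\mu-\chi)}{g(\mu-1)}\,U'+o(1).$$

Since $e^{z/2}g(z)$ increases for $z\ge0$, we have

$$(1-\chi/2)\,g(\mu-\chi)\le(1-\chi/2)\,e^{\chi/2}g(\mu)\le g(\mu).$$

Also, $\int_0^1e^{-\Psi}\ge g(\mu-1)\ge s$. Averaging over $b$ proves (8).

**Deciding label cover.** Draw an outcome from an $(\alpha(s)+\varepsilon)$-equilibrium. Let $\omega$ be the probability that it is atypical or has $\kappa>M^2\delta$. By (8),

$$(\alpha(s)+\varepsilon)\,\mathbb EU'\le\mathbb EU\le\alpha(s)\,\mathbb EU'+\omega+o(1),\qquad \mathbb EU'\ge(1-\omega)s-o(1).$$

Hence $\omega\ge\varepsilon s/2-o(1)$. On a satisfiable instance, we therefore observe $\kappa>M^2\delta$ with probability at least $\varepsilon s/4$. On a no-instance, we never do. The assumed algorithm would place label cover in RP. □

**Corollary 3.1.** *Unless $\mathrm{NP}=\mathrm{RP}$, for all fixed rational budget shares with $s\le1/2$, the supremum of the ratios achievable for Problem 1 in randomized polynomial time is exactly $\alpha(s)$. The same holds for mixed equilibria of the free-product game. In both statements, budgets are integers written in unary.*

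*Proof.* Combine Theorems 2 and 3. □

### 4.5 Limits of Deterministic Campaigns

**Theorem 4.** *Let $m\ge2$ marketers have unit budgets on a directed $n$-cycle with all edges live. Every $\gamma$-equilibrium in deterministic campaigns has $\gamma\le\alpha(1/m)+O(m/n)$. If it uses only free products, then $\gamma\le1/2+O(m/n)$.*

*Proof.* Give the cycle length one. A seed wins the arc up to the next seed. We compare $\sum_iU_i$ with $\sum_iB_i$. Adding offers cannot lower the first sum or raise the second, so we may assume that all budgets are spent.

Let $q_i\le1/e$ be the probability that no offer of marketer $i$ is accepted, and let $q_{-i}=\prod_{j\ne i}q_j$. Then $\sum_iU_i=1-\prod_iq_i$.

Fix $i$. As in the classical cycle lemma, choose a node that maximizes the cumulative rival discount minus $m-1$ times the distance travelled. Number the rival discounts $d_1,d_2,\dots$ in order after this node. The $j$th is at distance at least $(d_1+\dots+d_j)/(m-1)$. Placing a free product immediately after the chosen node shows that

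$$B_i+\frac1n\ge\frac1{m-1}\sum_jd_j\prod_{j'<j}(1-d_{j'})=\frac{1-q_{-i}}{m-1}.$$

The right sides sum to at least $1-1/e$. It therefore suffices to prove

$$1-\prod_iq_i\le\frac{\alpha(1/m)}{m-1}\sum_i(1-q_{-i})=\frac{1-e^{-m}}{1-e^{1-m}}\cdot\frac1m\sum_i(1-q_{-i}).$$

Both sides are affine in each $q_i$, so we check the vertices of $[0,1/e]^m$. With no zero coordinate, equality holds. With exactly one, the inequality follows from $1/e+1/m\le1$. With two or more, it is immediate.

Now suppose that only free products are used. Every marketer has $B_i\ge1/m-1/n$, so if $\gamma>0$ and $n>m$, all of them place their product. If two share a node, either can move to the next node. Otherwise, the marketer with the shortest arc can move to the node just after its predecessor. In both cases, the mover has $B_i\ge2U_i-1/n$. □

## 5 Conclusion and Future Work

We determined how well equilibria of competitive influence maximization can be approximated in polynomial time when no marketer holds a majority of the budget. The threshold depends only on the largest budget share, and a single convex program attains it. Partial incentives achieve this ratio with deterministic campaigns, whereas free products require randomization.

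The main remaining question is the range $1/2<s<1$. We conjecture that the threshold is $\alpha(s)$ there as well. Theorem 3 already covers this range, so it would suffice to prove Lemma 2 with $\alpha(s)$ in place of $1-1/e$. Another direction is to let marketers value users differently, or to let products spread at different speeds. Our argument uses the symmetry between products, so these cases need further ideas.
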